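# Optimal movement along a flat algebraic trajectory: for a generic weight, only lines and circles admit a closed form

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tool moves forward along a given planar arc, from rest to rest, and minimizes the time integral of kinetic energy plus weighted squared inertia force. The known fourth-order system for this movement is reduced to one second-order equation and a quadrature. It is then proved that the order cannot be lowered further. On every regular algebraic arc of nonconstant curvature, and for all but countably many weights, the optimal law cannot be obtained by solving finitely many algebraic equations, first-order algebraic differential equations and linear differential equations, even in parametric form. Straight and circular trajectories are solved by quadratures.

Keywords: law of motion, predefined trajectory, minimal inertia, closed-form solution, irreducibility, differential Galois theory.

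The timing of a tool along a prescribed path is a standard problem of robotics, usually treated by taking the path coordinate as the independent variable [1], [2]. Mukanova, Akhmetzhanov and Azimova [3] proposed a cost that combines kinetic energy with inertia forces. They obtained a fourth-order system, solved it explicitly for a straight line, wrote it out for a parabola, and integrated it numerically for a circle and an ellipse. The cost containing only acceleration is studied in [4]–[6]. In particular, Polyakov [4] writes the equation for an ellipse and notes that it may be impractical to use. These works do not decide whether explicit solutions exist.

Impossibility results are known for other optimization problems, such as the minimum-time Kepler problem [7] and Stiefel geodesics [8]. We use the notion of irreducibility that goes back to Painlevé and was made precise by Nishioka and Umemura [9], [10]. Casale and Weil [11] give a test for it, based on Galois groups of higher variational equations [12]. Their test needs an algebraic particular solution, and its conclusion concerns the general solution. We have no particular solution to start from, and we want a conclusion about the optimal law with prescribed endpoints.

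We make three assumptions:

A) the trajectory $(x(s),y(s))$, $0\le s\le\ell$, is a regular analytic arc parameterized by length, with unit tangent $T=x'+iy'$ and curvature $\kappa$, so that $T'=i\kappa T$;

B) $\kappa$ and $T$ satisfy a nontrivial polynomial relation;

C) the tool moves forward: $\dot s>0$ for $0<t<1$.

Dots denote $d/dt$ and primes denote $d/ds$. Assumption B) holds for every algebraic curve, because $T$ and $\kappa$ are algebraic over the field $\mathbb C(x,y)$, which has transcendence degree one.

***Formulation of the problem.*** *For a mass $m>0$ and a weight $\alpha>0$, minimize*

$$J=\frac m2\int_0^1\dot s^2\,dt+\frac{\alpha m^2}{2}\int_0^1\left(\ddot s^2+\kappa(s)^2\dot s^4\right)dt \tag{1}$$

*over the laws $s\in W_2^2[0,1]$ that satisfy C), $s(0)=0$, $s(1)=\ell$ and $\dot s(0)=\dot s(1)=0$.*

This is the functional of [3], written in arc length.

Consider a chain $\mathbb C=F_0\subset\dots\subset F_n$ of fields of meromorphic functions of a parameter $\xi$ on a disc, each closed under $D=d/d\xi$. Suppose that every step is of one of two kinds:

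- $F_j$ has transcendence degree at most one over $F_{j-1}$;
- $F_j$ is generated over $F_{j-1}$ by the entries of a fundamental matrix of a linear differential system with coefficients in $F_{j-1}$.

We call a law *reducible* if, on some time interval, it has a parametric representation $t(\xi),x(\xi),y(\xi)$ by functions from such a field $F_n$. This is what we mean by a closed form. The first kind of step covers algebraic operations, quadratures, exponentials, elliptic functions and all first-order algebraic differential equations. The second covers, for example, Bessel, Mathieu and hypergeometric functions.

**Theorem.** *Let A)–C) hold.*

*(i) For every $\alpha>0$ the optimal law exists and is unique. It is obtained, for a suitable $\varepsilon>0$, from the solution of*

$$w''=f:=qw+\varepsilon\left(w^{-1/3}-w^{-5/3}\right),\qquad q=\tfrac94\kappa^2,\qquad w(0)=w(\ell)=0, \tag{2}$$

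*that is positive on $(0,\ell)$, by the formulas*

$$\dot s=I\,w(s)^{2/3},\qquad I=\int_0^\ell w^{-2/3}ds,\qquad \alpha m=\frac{3}{4\varepsilon I^2}. \tag{3}$$

*(ii) If $\kappa$ is constant, the optimal law is reducible for every $\alpha$.*

*(iii) If $\kappa$ is not constant, the optimal law is reducible for at most countably many $\alpha$.*

The main statement is (iii). After proving (i), we show that, for generic $\varepsilon$, equation (2) preserves no algebraic direction field or connection. Next we show that the optimal law satisfies no additional algebraic relation. These two facts together exclude reducibility. Part (ii) is proved in Examples 1 and 2.

***Reduction to the second order.***

**Lemma 1.** *For each $\varepsilon>0$, problem (2) has exactly one positive solution $w_\varepsilon$. It satisfies $w_\varepsilon\le1$ and is analytic in $(s,\varepsilon)\in(0,\ell)\times(0,\infty)$. Part (i) of the theorem holds.*

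*Proof.* For small $c$ and large $C$, the functions $c\sin(\pi s/\ell)$ and $C(s(\ell-s))^{3/4}$ are ordered lower and upper solutions. Solving Dirichlet problems between them on an exhausting sequence of subintervals and passing to the limit gives a solution. An interior maximum above $1$ is impossible, since $f>0$ there. Uniqueness follows from the maximum principle and the inequality

$$f_w\ge\tfrac43\varepsilon\qquad(0<w\le1). \tag{4}$$

Put $v=w^{2/3}$ and $h=w'^2-qw^2-3\varepsilon(v+1/v)$. Since $h'=-q'w^2$, the function $h$ has finite limits $h_0,h_1$ at the endpoints. Near $s=0$ we therefore have

$$\frac{ds}{dv}=\frac{3v}{2\sqrt{\mathcal R}},\qquad \frac{dh}{dv}=-q'v^3\frac{ds}{dv},\qquad \mathcal R=qv^4+3\varepsilon v^2+hv+3\varepsilon. \tag{5}$$

This system is analytic at $v=0$. So the solutions leaving the left endpoint depend analytically on $(h_0,\varepsilon)$, and the same holds on the right.

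The derivative $\varphi=\partial w/\partial h_0$ solves $\varphi''=f_w\varphi$. By (5), it is asymptotic to a positive multiple of $v^{5/2}$ at $s=0$. Hence $\varphi>0$ and $\varphi'>0$, by (4). The corresponding derivative from the right is positive and has negative slope. The conditions that match $w,w'$ at $\ell/2$ thus have a nonzero Jacobian in $(h_0,h_1)$. The implicit function theorem gives analyticity, and (5) shows that $I$ is finite and continuous in $\varepsilon$.

Define $\alpha$ by (3), and write any admissible law as $\dot s=IW(s)^{2/3}$, with $W\in H_0^1(0,\ell)$. Then

$$\frac{2J}{m}+I^2=\frac{I}{3\varepsilon}\mathcal E(W),\qquad \mathcal E(W)=\int_0^\ell\left[W'^2+qW^2+3\varepsilon\left(W^{2/3}+W^{-2/3}\right)\right]ds.$$

The function $W^{2/3}+W^{-2/3}$ is convex on $(0,1]$ and has its minimum at $1$. It therefore lies above its tangent at any point of $(0,1]$. Using this and (2), we get

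$$\mathcal E(W)\ge\mathcal E(w)+\int_0^\ell(W'-w')^2ds$$

for every positive $W\in H_0^1$. The boundary term $w'(W-w)$ vanishes, because $w'=O(s^{-1/4})$ and $W-w=O(s^{1/2})$ at $s=0$, and similarly at $\ell$. So (3) is the only optimal law.

Finally, $I\ge\ell$ gives $\alpha\to0$ as $\varepsilon\to\infty$. As $\varepsilon\to0$, we have $3\varepsilon I\le\mathcal E(\varepsilon^{3/8}w_1)=O(\varepsilon^{3/4})$, so $\alpha\to\infty$. Every weight occurs. ∎

***Absence of invariant structures.***

From now until the examples, $\kappa$ is not constant. A bar denotes algebraic closure. The field $K=\overline{\mathbb C(T)}$ contains $\kappa$ and is closed under $d/ds$.

We use three facts of Picard–Vessiot theory [13, Chapter 1]. Over an algebraically closed differential field with constants $\mathbb C$, the Galois group of a linear system is a connected algebraic group. Its dimension equals the transcendence degree of the field generated by the solutions. Its fixed field is the base field.

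Consider a Hamiltonian system with coordinates $(a,b)$ and velocity $(H_b,-H_a)$. Let $X$ be the total derivative along the system, extended to tangent vectors by the variational equation. A *structure* over a field of functions is one of the following objects, with coefficients in that field.

- A direction field whose slope $u=db/da$ satisfies
$$Xu+H_{aa}+2H_{ab}u+H_{bb}u^2=0. \tag{6}$$
For a vertical direction we use the corresponding equation for $1/u$.

- A pair $(\Gamma,c)\ne(0,0)$, where $\Gamma$ is a cubic form on tangent vectors and $c$ is a constant, such that
$$X\Gamma=c\,d^3H. \tag{7}$$

A pair with $c\neq0$ describes an invariant connection. If $c=0$, each linear factor of $\Gamma$ divides its own derivative and so gives a solution of (6). These objects correspond to the alternatives in Casale's classification [11, Theorem 5].

Equation (7) says that $c\det(v_1,v_2)+\Gamma(v_1)$ is constant in time, where $v_1,v_2$ are the first two derivatives of any one-parameter family of solutions. Under a canonical change of variables, which may include time, these derivatives become $Av_1$ and $Av_2+B(v_1,v_1)$, with $\det A$ constant. Here $A,B$ are rational in the derivatives of $H$ and of the change of variables. Hence algebraic changes of this kind take structures to structures.

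Both (6) and (7) have the form

$$\partial S+\mathcal L_HS=0. \tag{8}$$

Here $\partial$ is the partial derivative in time, and $\mathcal L_H$ is the Lie derivative along the Hamiltonian field. It is linear in $H$, and for a pair it includes the term $-c\,d^3H$.

Suppose that $H$ and $S$ depend algebraically on a parameter $\tau$, and that $H$ has a limit at $\tau=0$. Expand $S$ in a Puiseux series. After replacing $u$ by $1/u$ if necessary, or multiplying $(\Gamma,c)$ by a power of $\tau$, we have

$$S=\sum_{j\ge0}S_j\tau^j\qquad(j\text{ rational}), \tag{9}$$

and $S_0$ is a structure of the limiting system. We use such expansions in the manner of Poincaré's small-parameter method.

**Lemma 2.** *Let $\varepsilon$ be an indeterminate. The system $w'=p$, $p'=f$ has no structure over $\overline{K(w,p,\varepsilon)}$.*

*Proof.* Suppose that it has one. Replacing $w$ by $\varepsilon^{1/4}w$ and putting $\eta=\varepsilon^{1/3}$, we obtain

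$$w''=qw+\eta^2w^{-1/3}-\eta w^{-5/3}. \tag{10}$$

Let $\psi_1,\psi_2$ be any solutions of $\psi''=q\psi$ with Wronskian one. Let $E$ be the differential field they generate over $K$, and let $G\subset SL_2(\mathbb C)$ be its Galois group. Put

$$w=a\psi_1+b\psi_2,\quad p=a\psi_1'+b\psi_2',\quad \zeta=\psi_2/\psi_1,\quad g=\psi_1^{4/3},\quad Y=a+b\zeta.$$

We take $\zeta$ as time, so that $\partial=\psi_1^2\,d/ds$ on $E$. The Hamiltonian becomes

$$U=-\tfrac32\left(\eta gY^{-2/3}+\eta^2g^2Y^{2/3}\right). \tag{11}$$

*Step 1. The function $g$ satisfies a nontrivial equation*

$$\sum_kA_k(\zeta)\,\partial^kg=0,\qquad A_k\in\mathbb C[\zeta]. \tag{12}$$

Expand the structure in $\eta$ as in (9). Then $\partial S_0=0$, so $S_0$ has coefficients in $\overline{\mathbb C(a,b)}$. Also

$$\partial S_1=\tfrac32g\,\mathcal L_{Y^{-2/3}}S_0.$$

Each component of $\mathcal L_{Y^{-2/3}}S_0$ is $Y^{-11/3}$ times a polynomial in $\zeta$. We check that some component is nonzero. For a finite slope $u$,

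$$\mathcal L_{Y^{-2/3}}u=\tfrac29Y^{-8/3}\left[5(1+\zeta u)^2-3Y(\zeta u_a-u_b)\right].$$

If the bracket vanished, substituting $\zeta=-a/b$ would give $u=b/a$. But for this slope the bracket equals $8Y^2/a^2$. For the vertical direction, $(Y^{-2/3})_{bb}\ne0$. Taking linear factors settles pairs with $c_0=0$. If $c_0\ne0$, the term $c_0d^3(Y^{-2/3})$ is the only one of order $Y^{-11/3}$.

Put $z=-a/b$, and write a suitable component of $S_1$ as $(\zeta-z)^{-8/3}R$. We obtain

$$(\zeta-z)\,\partial R-\tfrac83R=gQ(\zeta), \tag{13}$$

where $R$ is algebraic over $E(z,b)$ and $Q\ne0$ is a polynomial with coefficients in $\overline{\mathbb C(z,b)}$.

Normalize one coefficient of $Q$ to one, and take the trace down to $\bar E(z,b)$. Then give $b$ a general complex value and clear the denominators of $Q$. This gives (13) with $R\in\bar E(z)$ and $0\ne Q\in\mathbb C[\zeta,z]$.

A pole of $R$ of order $k$ at $z=\zeta$ would survive on the left of (13), with the factor $-k-8/3$. A pole at any other nonconstant element of $\bar E$ would produce a pole of order $k+1$. So all poles lie in $\mathbb C$. Multiplying by a polynomial from $\mathbb C[z]$, we may assume that $R\in\bar E[z]$.

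Write $R=\sum r_k(\zeta-z)^k$ and $Q=\sum Q_k(\zeta)(\zeta-z)^k$. Then

$$\left(k-\tfrac83\right)r_k+\partial r_{k-1}=gQ_k,\qquad r_{-1}=0.$$

Thus $r_k$ is a differential operator with coefficients in $\mathbb C[\zeta]$, applied to $g$. If $j$ is the first index with $Q_j\ne0$, its leading term for $k\ge j$ is a nonzero multiple of $Q_j\partial^{k-j}$. Since $r_k=0$ for large $k$, (12) follows.

*Step 2. The case $\dim G\ge2$ is impossible.*

Here $G$ is $SL_2$ or a Borel subgroup. Put $\varphi=\psi_1'/\psi_1$, choosing $\psi_1$ with $\varphi\in K$ in the Borel case. Since $E=K(\psi_1,\varphi,\zeta)$, counting transcendence degrees shows that $\psi_1$ is transcendental over $K(\varphi,\zeta)$.

By induction, $\partial^kg\in g\psi_1^{2k}K[\varphi]$. Every term of (12) must therefore vanish separately, so $\partial^kg=0$ for some $k$. Then $\psi_1^{4/3}\in\mathbb C[\zeta]$, a contradiction.

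*Step 3. The case $\dim G=1$ is impossible.*

If $G$ is additive, choose $\psi_1\in K$ and put $\rho=\psi_1^2$. If $G$ is multiplicative, choose eigenvectors $\psi_1,\psi_2$ and put $\rho=\psi_1\psi_2$. In both cases $\rho\in K$, the function $\zeta$ is transcendental over $K$, and

$$-\frac94\left(\frac{T'}{T}\right)^2=q=\frac{(\sqrt\rho)''}{\sqrt\rho}+\frac{\mathrm{const}}{\rho^2}. \tag{14}$$

Let $\Pi=\rho^{2/3}$ and $\Theta=\rho\,d/ds$. In the additive case $g=\Pi$ and $\partial=\Theta$. In the multiplicative case $g=\zeta^{-2/3}\Pi$ and $\zeta\partial=\Theta$. Separating the powers of $\zeta$ in (12) shows that $\Pi$ solves a nontrivial linear equation in $\Theta$ with constant coefficients. So $\Pi$ is an exponential polynomial in the variable $\chi=\int ds/\rho$.

Suppose that this entire function has a zero of order $k\ge1$. Then $\Pi$ is nonconstant, so $T$ is algebraic over $\mathbb C(\Pi)$. Continue (14) analytically to the zero and put $s=0$ there. From $ds=\Pi^{3/2}d\chi$ we get $\rho\sim Cs^{1-\delta}$ with $\delta=2/(3k+2)$. Hence

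$$q\sim\frac{\delta^2-1}{4s^2}.$$

On the other hand, $T$ has a Puiseux expansion in $s$, so $sT'/T$ tends to a rational number. By (14), $1-\delta^2$ is a rational square. Then $(3k+2)^2-4$ is a perfect square, which is false.

So $\Pi$ has no zeros, and Hadamard's factorization theorem gives $\Pi=Ce^{\mu\chi}$. Then $\rho'=3\mu/2$, and (14) shows that $1/\kappa$ is a linear function of $s$. Its slope $\beta$ is real and nonzero. Integration gives $\kappa=CT^{i\beta}$, which contradicts B).

*Step 4. If $G$ is trivial, the problem reduces to a power-law model.*

Now $\psi_1,\psi_2\in K$. Expand the elements of $K$ in Puiseux series at $T=0$, and let $\kappa\sim CT^{-r}$. Since $d/ds=i\kappa T\,d/dT$, the leading exponent $\mu$ of a solution of $\psi''=q\psi$ satisfies

$$\mu^2-r\mu+\tfrac94=0.$$

Two distinct rational exponents must occur. Hence $\delta=\sqrt{1-9/r^2}$ is rational and $0<\delta<1$.

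Replace $T,s,w,p,\eta$ by $\tau T,\ \tau^rs,\ \tau^{r/2}w,\ \tau^{-r/2}p,\ \tau^{-2r/3}\eta$. Equation (10) keeps its form, with curvature $\tau^r\kappa(\tau T)$. Letting $\tau\to0$ and using (9), we obtain a structure for $\kappa=CT^{-r}$.

In this model $s=T^r/(irC)$ belongs to $K$, and $q=(\delta^2-1)/(4s^2)$. Take $\psi_1=s^{(1-\delta)/2}$ and $\zeta=s^\delta/\delta$. After rescaling $\eta$ by a constant, (11) holds with

$$g=\zeta^n,\qquad n=\tfrac23\left(\tfrac1\delta-1\right)>0.$$

Moreover, $2n\notin\mathbb Z$. Otherwise $j=4/\delta=6n+4$ would be an integer with $j\ge7$, and $j^2-16=(3j/r)^2$ would be a perfect square. This happens only for $j=4,5$.

*Step 5. The model has no structure.*

Take the new time $\theta=\zeta/z$, where $z=-a/b$, and put $P=b^2+2\theta U$. Modulo an exact form,

$$-2(b\,da-U\,d\zeta)=P\,dz+2zU\,d\theta.$$

So the Hamiltonian in $(z,P)$ is $-2zU$. Let

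$$\phi_1=\theta^n(1-\theta)^{-2/3},\qquad \phi_2=\theta^{2n}(1-\theta)^{2/3},\qquad \phi_3=\theta^{2n+1}(1-\theta)^{-4/3}.$$

By (11),

$$-2zU=3\eta\phi_1z^{n+1/3}b^{-2/3}+3\eta^2\phi_2z^{2n+5/3}b^{2/3},$$
$$b^2=P+3\eta\theta\phi_1z^{n-2/3}P^{-1/3}+O(\eta^2).$$

Introduce $M=z^{n+1/3}P^{-1/3}$ and $N=zP/M$, for which $dM\wedge dN=(n+\frac23)\,dz\wedge dP$. In these coordinates the Hamiltonian is

$$H=(3n+2)\left[\eta\phi_1M+\eta^2\left(\phi_2M^3N-\phi_3\frac MN\right)\right]+O(\eta^3). \tag{15}$$

We claim that if $k_1\phi_1+k_2\phi_2+k_3\phi_3$, with constant $k_j$, has an algebraic primitive in $\theta$, then

$$k_1=0,\qquad \beta_2k_2+\beta_3k_3=0. \tag{16}$$

Here $\beta_2=\mathrm B(2n+1,\frac53)$ and $\beta_3=\mathrm B(2n+2,-\frac13)$ are nonzero values of the beta function.

Indeed, after taking a trace, the primitive lies in $\mathbb C(\theta,\theta^n,(1-\theta)^{1/3})$. Changing the branch of the cube root separates the term $k_1\phi_1$ from $k_2\phi_2+k_3\phi_3$, so each has a primitive in this field. Such a primitive returns to its value along the Pochhammer contour. The integral of $\theta^{\mu-1}(1-\theta)^{\nu-1}$ over that contour is $(1-e^{2\pi i\mu})(1-e^{2\pi i\nu})\mathrm B(\mu,\nu)$. Since $n>0$ and $2n\notin\mathbb Z$, this gives (16).

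Expand the structure in $\eta$, and apply (16) at general fixed values of $M,N$. Since $\mathcal L_M=-\partial_N$, orders zero and one of (8) give

$$\partial_\theta S_0=0,\qquad \partial_\theta S_1=(3n+2)\phi_1\partial_NS_0.$$

Hence $\partial_NS_0=0$ and $\partial_\theta S_1=0$. Order two gives

$$\partial_\theta S_2=(3n+2)\left[\phi_1\partial_NS_1-\phi_2\mathcal L_{M^3N}S_0+\phi_3\mathcal L_{M/N}S_0\right].$$

By (16),

$$\mathcal L_VS_0=0,\qquad V=\beta_2M^3N-\beta_3M/N,$$

while the coefficients of $S_0$ depend only on $M$. This is impossible in each case:

- For a finite slope, $V_{MM}=6\beta_2MN$ is the only term that grows with $N$.
- For the vertical direction, $V_{NN}\ne0$.
- A pair with $c_0=0$ would give an invariant direction field.
- For a pair with $c_0\neq0$, only $c_0V_{NNN}$ has a pole of order four at $N=0$.

All possibilities for $G$ are excluded. ∎

***Algebraic independence along the optimal law.***

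Lemma 2 leaves open that the boundary conditions select an exceptional solution. We exclude this by studying the limit of small weight.

With $B=w^{4/3}$ and $\nu=3/(4\varepsilon)$, equation (2) reads

$$B=1+\nu\left(BB''-\tfrac14B'^2-3\kappa^2B^2\right).$$

It has a formal solution $\hat B=\sum B_k\nu^k\in K[[\nu]]$, given by

$$B_0=1,\qquad B_{k+1}=\sum_{i+j=k}\left(B_iB_j''-\tfrac14B_i'B_j'-3\kappa^2B_iB_j\right). \tag{17}$$

Put $\hat w=\hat B^{3/4}$.

**Lemma 3.** *The series $\hat w,\hat w'$ are algebraically independent over $K(\varepsilon)$.*

*Proof.* First we show that $\hat B$ is transcendental. The nonconstant function $\kappa$ has a pole on the compact Riemann surface of $\mathbb C(T,\kappa)$. The form $ds=dT/(i\kappa T)$ is holomorphic there. Put $s=0$ at this point and expand $K$ in Puiseux series in $s$. Since $i\kappa s=sT'/T$ has a rational limit,

$$\kappa^2\sim Cs^{-\sigma},\qquad 0<\sigma\le2,\qquad C<0\ \text{ if }\sigma=2.$$

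Induction in (17) gives $B_k=(b_k+o(1))s^{2-\sigma-2k}$ for $k\ge1$, with $b_1=-3C\neq0$. If $\sigma<2$, only $B_k''$ contributes to the leading term, and

$$b_{k+1}=(2k+\sigma-2)(2k+\sigma-1)b_k.$$

If $\sigma=2$, put $b_0=1$. Then all $b_k$ are positive, and

$$b_{k+1}=\sum_{i+j=k}(2i^2+2j^2-ij+i+j-3C)\,b_ib_j\ge2k(2k+1)b_k.$$

In both cases $\sum b_k\nu^k$ has radius of convergence zero.

If $\hat B$ were algebraic over $K(\nu)$, then $s^{\sigma-2}(\hat B(s^2\nu)-1)$ would satisfy a polynomial relation with $\nu$, whose coefficients are Puiseux series in $s$. Divide that relation by its lowest power of $s$ and set $s=0$. It follows that $\sum_{k\ge1}b_k\nu^k$ is algebraic over $\mathbb C(\nu)$, hence convergent. This is a contradiction.

Now suppose that $\hat w'$ is algebraic over $K(\varepsilon,\hat w)$. The derivation $\partial/\partial\hat w$ then extends to the subfield $K(\varepsilon,\hat w^{1/3},\hat w')$ of $K((1/\varepsilon))$. Put $u=\partial\hat w'/\partial\hat w$. The commutator $[\partial/\partial\hat w,d/ds]$ equals $u\,\partial/\partial\hat w$. Applying it to $\hat w'$ gives

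$$u'+u^2=f_w(s,\hat w)=\tfrac43\varepsilon+O(1).$$

But $u$ is a series in integer powers of $\varepsilon$. The degree of the left side in $\varepsilon$ is therefore even or nonpositive, and cannot equal one. ∎

**Lemma 4.** *For all but countably many $\varepsilon>0$, the functions $T,w_\varepsilon,w_\varepsilon'$ are algebraically independent over $\mathbb C$, and equation (2) has no structure over $\overline{K(w,p)}$.*

*Proof.* Let $W$ be the truncation of $\hat w$ at order $\varepsilon^{-k}$, and put $e=w_\varepsilon-W$. For large $\varepsilon$ we have $e''=\mathcal Ve+O(\varepsilon^{-k})$, where $\mathcal V\ge\varepsilon$ is an average of $f_w$. The maximum principle gives

$$|e|\le2\exp(-\sqrt\varepsilon\,s)+2\exp(-\sqrt\varepsilon\,(\ell-s))+O(\varepsilon^{-k-1}).$$

On compact subintervals it follows that $e''$, and hence $e'$, is $O(\varepsilon^{-k})$. Thus $\hat w,\hat w'$ are the asymptotic expansions of $w_\varepsilon,w_\varepsilon'$ there.

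Let $\Omega_d\in K[w^{\pm1/3},p,\varepsilon]$ be the Wronskian, with respect to $X$, of all monomials in $T,w,p$ of degree at most $d$. The constants of $X$ in $\overline{K(w,p,\varepsilon)}$ are just $\overline{\mathbb C(\varepsilon)}$. Indeed, the level curves of any other first integral would give a direction field, contrary to Lemma 2. The monomials are linearly independent over these constants, so $\Omega_d\ne0$.

By Lemma 3, $\Omega_d$ remains nonzero after substituting $\hat w,\hat w'$. Its value on $w_\varepsilon,w_\varepsilon'$ is therefore a nonzero analytic function of $(s,\varepsilon)$. It vanishes identically in $s$ only for a discrete set of $\varepsilon$. A polynomial relation of degree at most $d$ among $T,w_\varepsilon,w_\varepsilon'$ would force such vanishing. Taking the union over $d$ proves the first assertion.

Let $k_0\subset\mathbb C$ be a countable algebraically closed field containing the coefficients of the irreducible relation between $T$ and $\kappa$. For $\varepsilon_0\notin k_0$ there is a $k_0$-isomorphism $\mathbb C\to\overline{\mathbb C(\varepsilon)}$ sending $\varepsilon_0$ to the indeterminate $\varepsilon$, since both fields are algebraically closed and have the same transcendence degree. It would carry a structure for $\varepsilon_0$ to one forbidden by Lemma 2. ∎

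***Completion of the proof.***

Fix $\varepsilon$ as in Lemma 4, and put $L=\overline{\mathbb C(T,w_\varepsilon,w_\varepsilon')}$. As a differential field, $L$ is $\overline{K(w,p)}$ with the derivation $X$. We now drop the subscript $\varepsilon$.

Let $\mathcal J_k$ be the group of $k$-jets of area-preserving maps of $(\mathbb C^2,0)$. Let $\Phi_k(s)\in\mathcal J_k$ be the jet of the flow from a point $s_0$ to $s$, in coordinates centred on our solution.

**Lemma 5.** *The entries of $\Phi_k$ generate a field of transcendence degree $\dim\mathcal J_k$ over $L$.*

*Proof.* The matrix by which $\Phi_k$ acts on truncated polynomials solves a linear system over $L$. Its Galois group $G_k\subset\mathcal J_k$ acts on $\Phi_k$ from the right and maps onto $G_j$ for $j<k$. We show that $G_k=\mathcal J_k$.

The Lie algebra of $\mathcal J_k$ is $\mathcal H_2\oplus\dots\oplus\mathcal H_{k+1}$ with the truncated Poisson bracket. Here $\mathcal H_j$ is the irreducible $SL_2$-module of binary forms of degree $j$.

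If $G_1\neq SL_2$, it fixes a line. The image of that line under $\Phi_1$ is defined over $L$ and solves (6). This is excluded, so $G_1=SL_2$.

If $G_2\neq\mathcal J_2$, it meets $\mathcal H_3$ trivially, by irreducibility. By the conjugacy of Levi subgroups, $G_2=\gamma SL_2\gamma^{-1}$ for some $\gamma\in\mathcal J_2$. Write $\Phi_2\gamma(v)=v_1+\frac12v_2$, with $v_1$ linear and $v_2$ quadratic in $v$. The cubic form defined by $\Gamma(v_1)=-\det(v_1,v_2)$ is fixed by $G_2$, so it is defined over $L$. It solves (7) with $c=1$, which is again excluded.

Thus $G_2=\mathcal J_2$. By irreducibility, $\{\mathcal H_3,\mathcal H_j\}=\mathcal H_{j+1}$ for $j\ge3$. Repeated brackets in the Lie algebra of $G_k$ therefore produce all leading terms, and $G_k=\mathcal J_k$. ∎

*Proof of (iii).* Suppose that the law (3) is reducible through a chain $F_0\subset\dots\subset F_n$. The field $F=\bar F_n$ has finite transcendence degree over $\mathbb C$. It contains

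$$Ds=\sqrt{(Dx)^2+(Dy)^2},\qquad T=\frac{Dx+iDy}{Ds},\qquad \dot s=\frac{Ds}{Dt}.$$

It is closed under $\Delta=d/ds=D/Ds$, so it contains $L$.

Let $\mathcal D_j=\operatorname{Der}(F/F_j)+F\Delta$. This space of derivations is closed under brackets, because $DF_j\subset F_j$. Call the dimension of its restriction to $L$ its *rank*. The rank is three for $j=0$ and one for $j=n$. We claim that some bracket-closed $F$-space $\mathcal D$ containing $\Delta$ has rank two.

If no $\mathcal D_j$ has rank two, the rank falls from three to one at some step $j$. This must be a linear step, with a fundamental matrix $Z$. The map $\partial\mapsto Z^{-1}\partial Z$ on $\operatorname{Der}(F/F_{j-1})$ has kernel $\operatorname{Der}(F/F_j)$, and

$$D(Z^{-1}\partial Z)=Z^{-1}[D,\partial]Z.$$

Its image is thus closed under $D$, so its reduced echelon basis consists of constant matrices. One of the corresponding derivations $\partial$ is not proportional to $\Delta$ on $L$. Its brackets with $D$ and with $\operatorname{Der}(F/F_j)$ annihilate $F_j$. So $\mathcal D=\mathcal D_j+F\partial$ has the required properties.

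Let $\mathcal D^0=\{\partial\in\mathcal D:\partial T=0\}$. It has rank one, is closed under brackets, and is stable under bracketing with $\Delta$. It does not annihilate $w$, since otherwise $\partial p=[\partial,\Delta]w=0$ for all its elements too.

Put $u_0=p=w'$. We claim that there are $u_1,u_2,\ldots\in F$ such that

$$\partial u_k=u_{k+1}\,\partial w\qquad\text{for all }\partial\in\mathcal D^0. \tag{18}$$

For $k=0$ this follows from the rank. Given (18), applying $[\partial_1,\partial_2]$ to $u_k$ yields $\partial_1u_{k+1}\,\partial_2w=\partial_2u_{k+1}\,\partial_1w$. This gives (18) for $k+1$.

Choose $\partial\in\mathcal D^0$ with $\partial w=1$. Since $[\partial,\Delta]w=u_1$, (18) gives

$$u_0'=f,\qquad u_{k+1}'=\partial(u_k')-u_1u_{k+1}.$$

Thus $u_1'=f_w-u_1^2$, $u_2'=f_{ww}-3u_1u_2$, and so on. These are exactly the equations obtained by differentiating $\phi_s+\phi\phi_w=f$ with respect to $w$. They govern the jets of a curve $p=\phi(s,w)$ carried by the flow.

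Fix $k$ and choose $s_0$ where $u_1,\dots,u_k$ are holomorphic. By uniqueness for differential equations, $(u_1,\dots,u_k)$ is the image under $\Phi_k(s)$ of a constant jet of a curve. The group $\mathcal J_k$ contains the jets of all shears $(a,b)\mapsto(a,b+\omega(a))$ with $\omega(0)=0$, so the orbit of that jet contains all of $\mathbb C^k$.

By Lemma 5, $u_1,\dots,u_k$ are therefore algebraically independent over $L$. For large $k$ this contradicts the finite transcendence degree of $F$. Finally, by (3), the countably many excluded values of $\varepsilon$ give only countably many weights $\alpha$. ∎

Example 1. For a straight trajectory, $q=0$, the quantity $h$ is constant, and $\mathcal R$ in (5) is a quadratic polynomial. The quadratures are elementary, in agreement with the explicit solution in [3].

Example 2. For a circular trajectory, $h$ is again constant, and

$$\mathcal R(v)=\tfrac94\kappa^2v^4+3\varepsilon v^2+hv+3\varepsilon.$$

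Equation (2) is autonomous, so its solution is symmetric about any zero of $w'$. Hence the only such zero is $\ell/2$. The first half of the movement is given by the elliptic integrals

$$t=\frac{3}{2I}\int_0^v\frac{dv}{\sqrt{\mathcal R}},\qquad s=\frac32\int_0^v\frac{v\,dv}{\sqrt{\mathcal R}},\qquad 0\le v\le v_*,$$

where $v_*$ is the least positive root of $\mathcal R$. The constants are fixed by $t(v_*)=1/2$, $s(v_*)=\ell/2$ and (3). Since $x,y$ are elementary functions of $s$, the law is reducible with the parameter $v$. Together with Example 1, this proves (ii).

Example 3. Write $T=e^{i\vartheta}$. The parabola $y=kx^2$, $k\neq0$, and the ellipse with semi-axes $a\neq b$ have, respectively,

$$\kappa=2k\cos^3\vartheta,\qquad \kappa=\frac{(a^2\sin^2\vartheta+b^2\cos^2\vartheta)^{3/2}}{a^2b^2}.$$

Part (iii) applies to every arc of these curves, including the full circuit of the ellipse computed in [3].

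Example 4. Part (iii) applies to every regular polynomial or rational Bézier arc of nonconstant curvature. It also applies to some non-algebraic trajectories. The catenary has $\kappa=C\cos^2\vartheta$ and regular arcs of the cycloid have $\kappa=C/\cos\vartheta$, so both satisfy B).

**Conclusion**

For forward movement along a regular algebraic arc, the analytical results of [3] can be improved in two ways. The fourth-order system can be replaced by the second-order equation (2) and a quadrature, and the circle can be solved in elliptic integrals. For every other curved algebraic arc, and all but countably many weights, no reduction to first-order and linear equations exists.

The proof does not identify the exceptional weights, and we do not know whether any exist. Trajectories that violate B), such as the clothoid, and trajectories joined from several analytic pieces are not covered.

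1. J. E. Bobrow, S. Dubowsky, J. S. Gibson. Time-optimal control of robotic manipulators along specified paths. International Journal of Robotics Research 4(3) (1985), 3–17.
2. D. Verscheure, B. Demeulenaere, J. Swevers, J. De Schutter, M. Diehl. Time-optimal path tracking for robots: a convex optimization approach. IEEE Transactions on Automatic Control 54(10) (2009), 2318–2327.
3. B. G. Mukanova, M. A. Akhmetzhanov, D. N. Azimova. Regularization of the movement of a material point along a flat trajectory: application to robotics problems. arXiv:2007.01821.
4. F. Polyakov. Affine differential geometry and smoothness maximization as tools for identifying geometric movement primitives. arXiv:1409.0675.
5. N. A. Lemos. Generalization of the least uncomfortable journey problem. arXiv:2008.00800.
6. R. L. Hatton et al. The geometry of optimal gaits for inertia-dominated kinematic systems. arXiv:2102.01506.
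7. M. Orieux, J.-B. Caillau, T. Combot, J. Féjoz. Non-integrability of the minimum-time Kepler problem. arXiv:1801.04198.
8. R. T. Wang, L.-H. Lim. No closed-form formula for Stiefel geodesics. arXiv:2610.37568.
9. K. Nishioka. A note on the transcendency of Painlevé's first transcendent. Nagoya Mathematical Journal 109 (1988), 63–67.
10. H. Umemura. Second proof of the irreducibility of the first differential equation of Painlevé. Nagoya Mathematical Journal 117 (1990), 125–171.
11. G. Casale, J.-A. Weil. Galoisian methods for testing irreducibility of order two nonlinear differential equations. arXiv:1504.08134.
12. J. J. Morales-Ruiz, J.-P. Ramis, C. Simó. Integrability of Hamiltonian systems and differential Galois groups of higher variational equations. Annales Scientifiques de l'École Normale Supérieure 40 (2007), 845–884.
13. M. van der Put, M. F. Singer. Galois Theory of Linear Differential Equations. Springer, 2003.
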